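# Sharp Step-Size Conditions for Distributed Training of Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies which step-size sequences make the distributed training algorithm of Scardapane, Spinelli, and Di Lorenzo converge. Their theorem assumes a coercive loss, bounded Lipschitz gradients, and square-summable steps. We first prove consensus and last-iterate stationarity for every nonnegative, possibly nonseparable loss with Lipschitz gradient, under a new step-size condition. Among vanishing nonsummable sequences, it admits all monotone ones, all cube-summable ones, and some that have neither bounded variation nor summable cubes. Then, we show that the condition is also necessary within a broad class of schedules, which includes stagewise and slowly varying rules. When it fails, the loss can tend to infinity even under all the original assumptions on the objective. Finally, within the same class, we prove that cube-summability is the exact requirement when the combination matrix may change over time. To the best of our knowledge, the sufficient condition is new even for separable objectives, and no matching necessary condition was previously known.

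**Index Terms.** Graph convolutional networks, distributed optimization, consensus, nonconvex optimization, step-size schedules.

## I. Introduction

Relational data are often collected by separate devices or institutions that cannot pool their records. Graph convolutional networks (GCNs) [2] are a standard model for such data. Scardapane, Spinelli, and Di Lorenzo [1] showed how to train them without a coordinator: each agent keeps its own weights, takes a gradient step, and averages the result with its neighbors. Since edges of the data graph cross between agents, the loss does not split into a sum of local functions.

With a constant step-size, this method is biased in general, so the step-size must be driven to zero. The main theorem of [1] requires it to be square-summable. Practical schedules, however, may decay slowly, move in stages, or be raised again at regular intervals. In this paper, we ask which of these schedules guarantee convergence.

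### Related works

*Distributed training of graph neural networks:* Theorem 2 of [1] is recalled in Sec. III-A. A distributed online training scheme appears in [3]. Zhang, Ahn, and Won [4] obtain exact convergence with a constant step-size over a compact constraint set by adding gradient tracking (cf. [5]). That is a different algorithm, which maintains an additional variable. Here, the algorithm of [1] is left unchanged.

*Nonconvex distributed gradient descent:* The two closest results concern separable objectives. Zeng and Yin [6, Thm. 2] prove stationarity for steps proportional to $(t+1)^{-\epsilon}$, $0<\epsilon\le1$, assuming coercivity and bounded gradients along the iterates. Qiu, Ma, Li, and Milzarek [7, Thm. 1(a), Props. 10–11] drop these two assumptions. In exchange, their steps must be nonincreasing and cube-summable, with consecutive ratios tending to one. Under further conditions, they also prove convergence to a single point, a question we do not address. For constant steps, the bias is studied in [6], [8], [9]. The analysis in [10] gives the rate $O(T^{-2/3})$ for a step tuned to the horizon $T$, under a bound on heterogeneity.

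*Divergence results:* The counterexamples in [11], [12] exploit gradients that are not globally Lipschitz. Ours have bounded, globally Lipschitz gradients. As in [12], the objective is built along the trajectory. The mechanism resembles the ratchets of statistical physics [13], in which a switching potential drives a particle uphill.

### Contributions of the paper

We improve [1, Thm. 2] in three ways.

1. We remove bounded gradients and coercivity, and we replace square-summability by a much weaker condition (Theorem 1). This contains the asymptotic consensus and stationarity statements of [6], [7] quoted above.
2. We prove that the condition is necessary for every *staged* schedule, as defined in Sec. III-B, and every combination matrix other than exact averaging (Theorem 3).
3. We find the exact condition for staged schedules over time-varying networks (Theorem 4).

The table compares the hypotheses. In every row, the steps vanish and are nonsummable.

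| Result | Nonseparable loss | Gradient bound | Further step-size condition | Converse |
|---|---|---|---|---|
| [1] | yes | required | $\sum\eta_t^2<\infty$ | no |
| [6] | no | required | $\eta_t\propto(t+1)^{-\epsilon}$ | no |
| [7] | no | not required | monotone, $\sum\eta_t^3<\infty$, $\eta_{t+1}/\eta_t\to1$ | no |
| This paper | yes | not required | (4), automatic if monotone or cube-summable | for staged schedules |

*Organization of the paper:* Sec. II recalls the model and the algorithm. Sec. III states the main results, and Sec. IV applies them to concrete schedules. Sec. V concludes. Proofs are in the appendices.

*A note on indexing:* We use $t$ for iterations and $n$ for stages. Time appears as a superscript on vectors and on the stationarity measure $g^t$, and as a subscript on other scalars. A sequence belongs to $\mathrm{BV}$ if its increments are absolutely summable. It belongs to $\mathrm{BV}+\ell^2$ if it is the sum of such a sequence and a square-summable one.

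## II. Distributed Graph Convolutional Networks

### A. Problem setup

The vertices of a data graph with shift matrix $\mathbf D$ are divided among $m$ agents. Vertex $j$ has features $\mathbf x_j$ and belongs to agent $a(j)$. In the model of [1], each agent applies its own weights, so a layer with activation $\phi$ outputs
$$\mathbf h_i=\phi\Big(\sum_j D_{ij}\mathbf W_{a(j)}^T\mathbf x_j\Big).$$
Let $\mathbf w_k\in\mathbb R^p$ collect the parameters of agent $k$, and let $\mathbf w\in\mathbb R^{mp}$ be their stack. Training amounts to
$$\min_{\mathbf w}\ L(\mathbf w)\quad\text{s.t.}\quad \mathbf w\in\mathcal S=\{\mathbf w_1=\dots=\mathbf w_m\},\tag{1}$$
where the loss $L$ may couple all agents. With $\mathbf J=\frac1m\mathbf 1\mathbf 1^T$, the orthogonal projector onto $\mathcal S$ is $\mathbf\Pi=\mathbf J\otimes\mathbf I_p$. A point $\mathbf w\in\mathcal S$ is stationary for (1) if $\mathbf\Pi\nabla L(\mathbf w)=\mathbf 0$.

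### B. Distributed GCN training

Given a *schedule*, i.e., a positive sequence $\{\eta_t\}$, Algorithm 1 of [1] is the recursion
$$\mathbf w^{t+1}=(\mathbf C\otimes\mathbf I_p)\big(\mathbf w^t-\eta_t\nabla L(\mathbf w^t)\big).\tag{2}$$
Each agent obtains its block of $\nabla L$ by distributed backpropagation. The matrix $\mathbf C$ is supported on the communication graph.

*Assumption A [On the combination matrix]:* $\mathbf C=\mathbf C^T$, $\mathbf C\mathbf 1=\mathbf 1$, and $\|\mathbf C-\mathbf J\|\le1-\gamma$ for some $\gamma\in(0,1]$.

The network average, the disagreement, and the stationarity measures are
$$\mathbf u^t=\mathbf\Pi\mathbf w^t,\qquad \mathbf e^t=\mathbf w^t-\mathbf u^t,\qquad g^t=\|\mathbf\Pi\nabla L(\mathbf u^t)\|^2,\qquad g^t_{best}=\min_{s\le t}g^s.$$

## III. Convergence Analysis

### A. A sufficient condition

*Assumption B [On the objective function]:* We refer to the following properties.

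- **(B0)** $L\ge0$. Any loss that is bounded below can be shifted to satisfy this.
- **(B1)** $L$ is differentiable, and $\nabla L$ is Lipschitz with constant $c>0$.
- **(B2)** $\|\nabla L\|\le G$ everywhere.
- **(B3)** $L$ is coercive.

Our goal is consensus together with stationarity:
$$\lim_{t\to\infty}\|\mathbf e^t\|=0\qquad\text{and}\qquad\lim_{t\to\infty}g^t=0.\tag{3}$$

*Assumption C [On the step-size]:* We consider three rules.

- **(C1)** $\eta_t=\eta$ for all $t$.
- **(C2)** $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.
- **(C3)** $\eta_t\to0$, $\sum_t\eta_t=\infty$, and some sequence $b_t\ge0$ satisfies
$$\sum_t|b_{t+1}-b_t|+\sum_t\omega_t(\eta_t-b_t)^2<\infty,\qquad \omega_t=\sum_{j\ge0}\Big(1-\frac\gamma2\Big)^j\eta_{t+1+j}.\tag{4}$$

Under Assumption A and (B1)–(B3), the analysis in [1, Thm. 2] gives (3) for rule (C2). For rule (C1), it bounds the limiting disagreement and $\lim_t g^t_{best}$ by $O(\eta)$.

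Rule (C3) asks that the schedule be close, in a weighted quadratic sense, to a sequence of bounded variation. The sequence $b_t$ enters only the analysis. The choice $b_t=\eta_t$ shows that (4) holds for every nonincreasing schedule. The choice $b_t=0$ covers every cube-summable schedule, because Hölder's inequality gives $\sum\omega_t\eta_t^2\le\frac2\gamma\sum\eta_t^3$. In particular, (C2) implies (C3).

**Theorem 1.** *Let Assumption A, (B0), and (B1) hold, and let $\mathbf w^0$ be arbitrary.*

**(a)** `[Consensus and convergence]` *Under (C3), the values $L(\mathbf w^t)$ are bounded and (3) holds. Hence every limit point of $\{\mathbf w^t\}$ is stationary for (1).*

**(b)** `[Rate]` *If, in addition, the schedule is nonincreasing, then*
$$g^t_{best}=O\Big(\frac1{t\eta_t}+\eta_{\lfloor t/2\rfloor}^2\Big).$$
*In particular, $\eta_t=\eta_0(t+1)^{-1/3}$ gives $g^t_{best}=O(t^{-2/3})$ for every $\eta_0>0$.*

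**(c)** `[Constant step-size]` *Under (C1) with $\eta\le\gamma/(4c)$, and with $\Delta=2L(\mathbf u^0)+c\|\mathbf e^0\|^2$,*
$$\limsup_{t\to\infty}\|\mathbf e^t\|^2\le\frac{4c\Delta}{\gamma^2}\eta^2,\qquad\limsup_{t\to\infty}g^t\le\frac{4c^3\Delta}{\gamma^2}\eta^2 .$$

*Proof.* See Appendix B. ∎

Point (c) replaces the $O(\eta)$ bound of [1] on the best iterate by an $O(\eta^2)$ bound on the last one, which is the order known for separable problems. Theorem 1 also holds for the recursion $\mathbf w^{t+1}=(\mathbf C\otimes\mathbf I_p)\mathbf w^t-\eta_t\nabla L(\mathbf w^t)$ studied in [6], [7] (see Appendix B).

Multilayer networks rarely satisfy (B1) globally. The next result covers GCNs of any depth with $C^2$ activations, a nonnegative $C^2$ loss, and weight decay.

**Corollary 2.** *Let Assumption A, (B0), (B3), and (C3) hold, and let $\nabla L$ be locally Lipschitz. For every $\mathbf w^0$ and all sufficiently small $\alpha>0$, recursion (2) with steps $\alpha\eta_t$ has bounded iterates and satisfies (3).*

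*Proof.* See Appendix B. ∎

### B. Necessity

We call a schedule *safe* for $\mathbf C$ if (3) holds for every $L$ satisfying (B0)–(B3) and every $\mathbf w^0$. These are exactly the schedules that could replace (C2) in [1, Thm. 2].

We call a schedule *staged* if the iterations can be divided into consecutive intervals $I_n=\{t_n,\dots,t_{n+1}-1\}$ such that, for some $0<\tau_1\le\tau_2$,
$$\tau_1\le\sum_{t\in I_n}\eta_t\le\tau_2\quad\text{for all }n,\qquad\sum_no_n^2<\infty,\qquad o_n=\max_{t\in I_n}\eta_t-\min_{t\in I_n}\eta_t.\tag{5}$$
Its *levels* are $a_n=\max_{t\in I_n}\eta_t$. Jumps between stages are unrestricted. A bounded nonsummable schedule is staged in each of the following cases:

- It has bounded variation.
- It is piecewise constant, and the sums of the steps over the pieces are bounded away from zero. In this case, long pieces are subdivided.
- It satisfies $\sum_t(\eta_{t+1}-\eta_t)^2/\eta_t<\infty$. In this case, (5) follows from the Cauchy–Schwarz inequality.

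**Theorem 3.** *Let $\mathbf C\ne\mathbf J$ satisfy Assumption A, and let $p\ge1$.*

**(a)** `[Basic requirements]` *Every safe schedule satisfies $\eta_t\to0$ and $\sum_t\eta_t=\infty$.*

**(b)** `[Characterization]` *For a staged schedule with $\eta_t\to0$,*
$$\text{the schedule is safe}\iff\text{(C3) holds}\iff\{a_n\}\in\mathrm{BV}+\ell^2 .$$

**(c)** `[Divergence]` *If the conditions in (b) fail for such a schedule, there exist $L$ satisfying (B0)–(B3) and $\mathbf w^0$ such that*
$$L(\mathbf w^t)\to+\infty\qquad\text{and}\qquad\limsup_{t\to\infty}g^t>0.\tag{6}$$

*Proof.* See Appendix D. ∎

Thus, the safety of a staged schedule does not depend on which matrix $\mathbf C\ne\mathbf J$ is used. Moreover, imposing (B2) and (B3) does not enlarge the set of staged schedules that guarantee (3).

### C. Extension to time-varying networks

Suppose now that iteration $t$ of (2) uses a matrix $\mathbf C_t$.

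**Theorem 4.**

**(a)** `[Convergence]` *Let all $\mathbf C_t$ satisfy Assumption A with the same $\gamma$, and let (B0) and (B1) hold. If $\sum\eta_t=\infty$ and $\sum\eta_t^3<\infty$, then (3) holds.*

**(b)** `[Divergence]` *Let $\mathbf C\ne\mathbf J$ satisfy Assumption A. For every staged schedule with $\eta_t\to0$ and $\sum\eta_t^3=\infty$, there exist matrices $\mathbf C_t\in\{\mathbf C,\mathbf C^2\}$, a loss satisfying (B0)–(B3), and $\mathbf w^0$ for which (6) holds.*

*Proof.* See Appendix D. ∎

For example, $\eta_t=(t+1)^{-1/3}$ is safe on every fixed network. Yet it can lead to divergence if the agents perform a second averaging round during some of the stages.

## IV. Application to Common Schedules

**Corollary 5.** *Let $\mathbf C\neq\mathbf J$ satisfy Assumption A.*

**(a)** `[Monotone rules]` *A nonincreasing schedule is safe if and only if $\eta_t\to0$ and $\sum\eta_t=\infty$.*

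**(b)** `[Rules known up to a factor]` *Let $\bar\eta_t$ be nonincreasing, vanishing, and nonsummable. All schedules with $\bar\eta_t/2\le\eta_t\le\bar\eta_t$ are safe if and only if $\sum\bar\eta_t^3<\infty$.*

**(c)** `[Cyclic rules]` *Let cycle $k\ge1$ consist of $N_k$ steps of size $\alpha_k$ followed by $N_k$ steps of size $\alpha_k/2$, where $\alpha_k\downarrow0$ and $N_k\alpha_k\ge1$. This schedule is safe if and only if*
$$\sum_k\min\{\alpha_k,\;N_k\alpha_k^3\}<\infty .$$

*Proof.* See Appendix D. ∎

To illustrate (c), take $\alpha_k=1/k$. The choice $N_k=k$ is safe, whereas $N_k=k^2$ is not. Next, let $N_k=k^3$ when $k$ is a perfect square, and $N_k=k$ otherwise. This schedule is safe, although its total variation and its sum of cubes are both infinite. Both terms of (4) are therefore needed.

## V. Conclusions and Future Work

We have shown that the algorithm of [1] converges for every nonnegative loss with Lipschitz gradient under (C3), and that no weaker condition suffices for staged schedules.

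Several questions remain. For schedules that oscillate too quickly to satisfy (5), we prove only that (C3) is sufficient. Our counterexamples satisfy the assumptions of [1], but we do not claim that they are losses of a specific GCN. Finally, nonsmooth activations and stochastic gradients lie outside this analysis, as they lie outside [1, Thm. 2].

## Appendix A: Two Auxiliary Lemmas

The first lemma provides our Lyapunov function. It builds on the penalized objective used in [6], [8], and it is a Moreau envelope when $b\mathbf K$ is positive definite. Here $\mathbf K$ may be singular or indefinite, and $b$ is not tied to the step-size.

**Lemma 6.** *Let (B0) and (B1) hold, let $\mathbf K$ be symmetric with $\|\mathbf K\|\le1/\gamma$, and let $0\le b\le\gamma/(4c)$. For each $\mathbf u$, the equation $\mathbf z=\mathbf u-b\mathbf K\nabla L(\mathbf z)$ has a unique solution. Set*
$$\mathbf q=\nabla L(\mathbf z),\qquad\Phi(\mathbf u,b)=L(\mathbf z)+\tfrac b2\,\mathbf q^T\mathbf K\mathbf q .$$
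*Then $\nabla_{\mathbf u}\Phi=\mathbf q$. Moreover, with primes denoting the quantities for a second such pair $(\mathbf u',b')$,*
$$\|\mathbf q'-\mathbf q\|\le2c\big(\|\mathbf u'-\mathbf u\|+|b'-b|\,\|\mathbf q\|/\gamma\big),\tag{7}$$
$$L(\mathbf z)\le2\Phi(\mathbf u,b),\qquad\|\mathbf q\|^2\le4c\,\Phi(\mathbf u,b),\tag{8}$$
$$\Phi(\mathbf u,b')\le\exp(2c|b'-b|/\gamma)\,\Phi(\mathbf u,b).\tag{9}$$

*Proof.* The map $\mathbf z\mapsto\mathbf u-b\mathbf K\nabla L(\mathbf z)$ is a contraction with factor $1/4$, which gives existence and uniqueness. From
$$\mathbf z'-\mathbf z=\mathbf u'-\mathbf u-b'\mathbf K(\mathbf q'-\mathbf q)-(b'-b)\mathbf K\mathbf q$$
we obtain $\|\mathbf z'-\mathbf z\|\le2(\|\mathbf u'-\mathbf u\|+|b'-b|\|\mathbf q\|/\gamma)$, and (7) follows.

By the descent lemma, $0\le L(\mathbf z-\mathbf q/c)\le L(\mathbf z)-\|\mathbf q\|^2/(2c)$. Hence $\|\mathbf q\|^2\le2cL(\mathbf z)$ and $|\frac b2\mathbf q^T\mathbf K\mathbf q|\le L(\mathbf z)/4$. This proves (8).

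By (B1), $L(\mathbf z')-L(\mathbf z)=\frac12(\mathbf q+\mathbf q')^T(\mathbf z'-\mathbf z)+O(\|\mathbf z'-\mathbf z\|^2)$. Substituting the expression for $\mathbf z'-\mathbf z$ and using the symmetry of $\mathbf K$, we get
$$\Phi(\mathbf u',b')-\Phi(\mathbf u,b)=\tfrac12(\mathbf q+\mathbf q')^T(\mathbf u'-\mathbf u)-\tfrac{b'-b}2\,\mathbf q^T\mathbf K\mathbf q'+O(\|\mathbf z'-\mathbf z\|^2).$$
Thus $\nabla_{\mathbf u}\Phi=\mathbf q$ and $\partial_b\Phi=-\frac12\mathbf q^T\mathbf K\mathbf q$. By (8), $|\partial_b\Phi|\le2c\Phi/\gamma$, and Grönwall's inequality gives (9). ∎

**Lemma 7.** *Let $\{x_n\}$ be a bounded real sequence outside $\mathrm{BV}+\ell^2$. There is a bounded sequence $\{\varphi_n\}$ whose increments $\delta_n=\varphi_{n+1}-\varphi_n$ satisfy, as $N\to\infty$,*
$$\Gamma_N:=\sum_{n<N}x_n\delta_n\to+\infty,\qquad\sum_{n\le N}\big(\delta_n^2+(x_{n+1}-x_n)^2\big)=O(\Gamma_N).\tag{10}$$

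*Proof.* Suppose first that $\sum(x_{n+1}-x_n)^2=\infty$. Take $\varphi_0=0$ and $\varphi_n=x_{n-1}-x_n$. Summation by parts gives $\Gamma_N=\sum_{n<N}\varphi_n^2+O(1)$. Since $\delta_n^2\le2\varphi_n^2+2\varphi_{n+1}^2$, (10) follows.

In the remaining case, it suffices to find a bounded $\varphi$ with $\delta\in\ell^2$ and $\Gamma_N\to\infty$. Fix $n_1\ge0$, and consider the functional $\varphi\mapsto\sum x_n\delta_n$ on finitely supported sequences that vanish for $n\le n_1$.

Suppose it were bounded for the norm $\max\{\|\varphi\|_\infty,\|\delta\|_2\}$. The Hahn–Banach theorem in $c_0\times\ell^2$ would then give $\mu\in\ell^1$ and $y\in\ell^2$ with
$$\sum x_n\delta_n=\sum\mu_n\varphi_n+\sum y_n\delta_n .$$
Testing with the indicator of an index $n>n_1$ yields $(x-y)_{n-1}-(x-y)_n=\mu_n$. Hence $x-y\in\mathrm{BV}$, a contradiction.

For each $j\ge1$, we can therefore find such a sequence with norm at most one and $\sum x_n\delta_n\ge2^j+\|x\|_\infty$. Let $k$ be an index at which its partial sums $\sum_{n<k}x_n\delta_n$ are smallest, and reset $\varphi_n$ to zero for $n<k$. The resulting sequence $\varphi^{(j)}$ is bounded by one, and its increments have squared $\ell^2$ norm at most two. All its partial sums are at least $-\|x\|_\infty$, and its total sum is at least $2^j$.

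Choose these sequences successively, taking $n_1$ beyond the preceding support each time, and set $\varphi=\sum_j2^{-j}\varphi^{(j)}$. Then $\delta\in\ell^2$. Once $j$ blocks are complete, $\Gamma_N\ge j-\|x\|_\infty$. ∎

## Appendix B: Proof of Theorem 1 and Corollary 2

Let $\mathbf A=(\mathbf C-\mathbf J)\otimes\mathbf I_p$ and $\mathbf K=\sum_{j\ge1}\mathbf A^j$. Then $\mathbf K$ is symmetric, $\|\mathbf K\|\le1/\gamma$, and $\mathbf K=\mathbf A+\mathbf A\mathbf K$. Recursion (2) splits into
$$\mathbf u^{t+1}=\mathbf u^t-\eta_t\mathbf\Pi\nabla L(\mathbf w^t),\qquad\mathbf e^{t+1}=\mathbf A\big(\mathbf e^t-\eta_t\nabla L(\mathbf w^t)\big).\tag{11}$$
Under (C3), take $b_t$ from (4). Under (C1), take $b_t=\eta$. Define
$$\beta_t=|b_{t+1}-b_t|,\qquad\epsilon_t=|\eta_t-b_t|+\frac{2\beta_t}\gamma,\qquad\Theta=\frac{2c}\gamma\sum_t\beta_t+\frac{8c^3}\gamma\sum_t\omega_t\epsilon_t^2 .$$

Under (C1), $\Theta=0$. Under (C3), $\Theta$ is finite and $b_t$ converges. Its limit must be zero, because $\eta_t\to0$ and $\sum\omega_t=\infty$. Thus $\epsilon_t\to0$ in both cases. After discarding finitely many iterations in case (C3), we may assume
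$$\eta_t,\,b_t\le\frac\gamma{4c}\quad\text{for all }t,\qquad\Theta\le\frac12 .\tag{12}$$

Let $\mathbf z^t,\mathbf q^t,\Phi_t$ be the quantities of Lemma 6 at $(\mathbf u^t,b_t)$, and set
$$\mathbf r^t=\mathbf w^t-\mathbf z^t=\mathbf e^t+b_t\mathbf K\mathbf q^t,\qquad\boldsymbol\xi^t=\nabla L(\mathbf w^t)-\mathbf q^t .$$
Write $R_t=\|\mathbf r^t\|$, $P_t=\|\mathbf\Pi\mathbf q^t\|$, $M_T=\max_{t\le T}\Phi_t$, and $\eta_{\max}=\sup_t\eta_t$. By (B1), $\|\boldsymbol\xi^t\|\le cR_t$.

**Residual bound.** By (7) and (11),
$$\|\mathbf q^{t+1}-\mathbf q^t\|\le2c\big(\eta_tP_t+c\eta_tR_t+\beta_t\|\mathbf q^t\|/\gamma\big).\tag{13}$$
Using $\mathbf K=\mathbf A+\mathbf A\mathbf K$ in (11), we obtain the identity
$$\mathbf r^{t+1}=\mathbf A\mathbf r^t-\mathbf A\big(\eta_t\boldsymbol\xi^t+(\eta_t-b_t)\mathbf q^t\big)+\mathbf K(b_{t+1}\mathbf q^{t+1}-b_t\mathbf q^t).\tag{14}$$
The last term has norm at most $\beta_t\|\mathbf q^t\|/\gamma+\|\mathbf q^{t+1}-\mathbf q^t\|/(4c)$. Since $\frac32c\eta_t\le\gamma/2$, equations (13) and (14) give
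$$R_{t+1}\le\Big(1-\frac\gamma2\Big)R_t+\frac12\eta_tP_t+\epsilon_t\|\mathbf q^t\|.\tag{15}$$
By convexity of the square and (8),
$$R_{t+1}^2\le\Big(1-\frac\gamma2\Big)R_t^2+\frac{\eta_t^2P_t^2}\gamma+\frac{16c}\gamma\epsilon_t^2\Phi_t .$$
We unroll this inequality, multiply the bound on $R_t^2$ by $c^2\eta_t$, and sum over $t<T$. The forcing term at time $t$ receives a total weight of at most $c^2\omega_t$. Since $\omega_t\le1/(2c)$ by (12), we get
$$c^2\sum_{t<T}\eta_tR_t^2\le\frac{2c^2\eta_{\max}}\gamma R_0^2+\frac18\sum_{t<T}\eta_tP_t^2+\frac{16c^3}\gamma M_T\sum_t\omega_t\epsilon_t^2 .\tag{16}$$

**Descent.** By Lemma 6, $\Phi(\cdot,b_t)$ has a $2c$-Lipschitz gradient. Let $\mathbf y=\mathbf\Pi(\mathbf q^t+\boldsymbol\xi^t)$, so that $2\mathbf y^T\mathbf q^t=P_t^2+\|\mathbf y\|^2-\|\mathbf\Pi\boldsymbol\xi^t\|^2$. Since $c\eta_t\le1/2$,
$$\Phi(\mathbf u^{t+1},b_t)\le\Phi_t-\eta_t\mathbf y^T\mathbf q^t+c\eta_t^2\|\mathbf y\|^2\le\Phi_t-\frac{\eta_t}2P_t^2+\frac{c^2\eta_t}2R_t^2 .$$
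By (9), the left side is at least $(1-2c\beta_t/\gamma)\Phi_{t+1}$. Summing over $t<T$ and inserting (16), we obtain
$$\Phi_T+\frac7{16}\sum_{t<T}\eta_tP_t^2\le\Delta_0+\Theta M_T,\qquad\Delta_0=\Phi_0+\frac{c^2\eta_{\max}}\gamma R_0^2 .$$
This holds for every $T$, so $M_T\le\Delta_0+\Theta M_T$. Together with (16), it follows that
$$\sup_t\Phi_t\le\frac{\Delta_0}{1-\Theta},\qquad\sum_t\eta_t(P_t^2+R_t^2)<\infty.\tag{17}$$

**Limits.** By (8) and (17), $\mathbf q^t$ is bounded and $\eta_tP_t\to0$. Hence (15) gives $R_t\to0$.

To show $P_t\to0$, we use a variant of a standard argument (cf. [14]). Let $D_t=|P_{t+1}-P_t|$. By (13) and (17), $D_t=O(\eta_t+\beta_t)$ and $\sum D_t^2<\infty$. Therefore
$$\sum_t|P_{t+1}^3-P_t^3|\le6\sum_t(P_t^2D_t+D_t^3)<\infty .$$
So $P_t$ converges. Its limit is zero, because $\sum\eta_t=\infty$ and $\sum\eta_tP_t^2<\infty$.

Finally, since $\|\mathbf z^t-\mathbf u^t\|\le b_t\|\mathbf q^t\|/\gamma$,
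$$\|\mathbf e^t\|\le R_t+\frac{b_t}\gamma\|\mathbf q^t\|,\qquad\sqrt{g^t}\le P_t+\frac{cb_t}\gamma\|\mathbf q^t\|.\tag{18}$$

**Point (a).** Since $b_t\to0$, (18) proves (3). The loss is bounded because $L(\mathbf w^t)\le2\Phi_t+\|\mathbf q^t\|R_t+cR_t^2/2$.

**Point (b).** Take $b_t=\eta_t$. By (17) and monotonicity, $\min_{t/2\le s\le t}P_s^2=O(1/(t\eta_t))$. The claim follows from (18).

**Point (c).** Here $\Theta=0$ and no iterations are discarded. By (9) and $\Phi(\cdot,0)=L$, we have $\Phi_0\le\exp(1/2)L(\mathbf u^0)$. By (8), $R_0^2\le2\|\mathbf e^0\|^2+\Phi_0/(2c)$. Thus
$$\Delta_0\le\tfrac98\Phi_0+\tfrac c2\|\mathbf e^0\|^2\le\Delta .$$
Then $\|\mathbf q^t\|^2\le4c\Delta$ for all $t$, and (18) gives both bounds. ∎

**The recursion of [6], [7].** In that case, $\mathbf e^{t+1}=\mathbf A\mathbf e^t-\eta_t(\mathbf I-\mathbf\Pi)\nabla L(\mathbf w^t)$. Take $\mathbf K=\sum_{j\ge0}\mathbf A^j(\mathbf I-\mathbf\Pi)$, which is symmetric with norm at most $1/\gamma$. Identity (14) holds with its second $\mathbf A$ replaced by $\mathbf I-\mathbf\Pi$, and all estimates are unchanged.

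**Proof of Corollary 2.** Let $\mathcal Z=\{L\le4L(\mathbf u^0)+1\}$, and let $\mathcal Z'$ be its closed neighborhood of radius $\|\mathbf e^0\|+1$. Both sets are compact. Choose $B$ larger than both $\max_{\mathcal Z'}L$ and $4L(\mathbf u^0)+1$. Let $\chi$ be smooth and nondecreasing, equal to the identity on $(-\infty,B]$, and constant on $[B+1,\infty)$.

The function $\tilde L=\chi\circ L$ satisfies (B0)–(B2), with constants independent of $\alpha$. Run (2) on $\tilde L$ with steps $\alpha\eta_t$, and use the comparison sequence $\alpha b_t$. For small $\alpha$, (12) holds from $t=0$. Moreover, $\Delta_0\to L(\mathbf u^0)$ as $\alpha\to0$.

By (8) and (17), $\tilde L(\mathbf z^t)\le4\Delta_0$. Hence $\mathbf z^t\in\mathcal Z$ for all $t$ when $\alpha$ is small. By (11) and (B2), we have $\|\mathbf e^t\|\le\|\mathbf e^0\|+O(\alpha)$ and $\|\mathbf u^t-\mathbf z^t\|=O(\alpha)$, uniformly in $t$. Thus $\mathbf w^t$ and $\mathbf u^t$ stay in $\mathcal Z'$, where $\nabla\tilde L=\nabla L$. The trajectories for $L$ and $\tilde L$ coincide, and Theorem 1(a) applies. ∎

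## Appendix C: Construction of a Divergent Trajectory

Since $\mathbf C\ne\mathbf J$, it has a unit eigenvector $\boldsymbol\nu\perp\mathbf 1$ whose eigenvalue $\lambda$ satisfies $0<|\lambda|\le\rho:=1-\gamma$. Fix a unit vector $\mathbf f\in\mathbb R^p$, and set
$$\mathbf s_1=m^{-1/2}\mathbf 1\otimes\mathbf f,\qquad\mathbf s_2=\boldsymbol\nu\otimes\mathbf f .$$

**Proposition 8.** *Consider a staged schedule with $\eta_t\to0$. Let stage $n$ use either $\mathbf C$ or $\mathbf C^2$, and let $\lambda_n\in\{\lambda,\lambda^2\}$ be the corresponding eigenvalue. If the sequence $x_n=a_n\lambda_n/(1-\lambda_n)$ is outside $\mathrm{BV}+\ell^2$, then (6) holds for some $L$ satisfying (B0)–(B3) and some $\mathbf w^0$.*

We use Whitney's extension theorem in the following form [15, Ch. VI, Thm. 4]. Let $\Omega\subset\mathbb R^2$ be closed, and let $f_0:\Omega\to\mathbb R$ and $f_1:\Omega\to\mathbb R^2$ be bounded. Suppose that, for some $M$ and all $y,y'\in\Omega$,
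$$\|f_1(y')-f_1(y)\|\le M\|y'-y\|,\qquad|f_0(y')-f_0(y)-f_1(y)^T(y'-y)|\le M\|y'-y\|^2.\tag{19}$$
Then there is a bounded function $W$ on $\mathbb R^2$, with bounded Lipschitz gradient, such that $W=f_0$ and $\nabla W=f_1$ on $\Omega$.

*Proof of Proposition 8.* The trajectory will have the form $\mathbf w^t=u_t\mathbf s_1+e_t\mathbf s_2$. During stage $n$, the average $u_t$ advances at a speed of order $v_n$, defined below, which lowers the loss by $O(v_n^2)$. The disagreement contributes a change of $x_n\delta_n$, and Lemma 7 makes these contributions dominate.

**Step 1: Parameters.** Take $\varphi,\delta,\Gamma$ from Lemma 7, and define
$$h_n=(1+2\|\varphi\|_\infty+2\varphi_n)^{1/2},\qquad\bar h_n=\tfrac12(h_n+h_{n+1}),\qquad\bar e_n=-x_n\bar h_n .$$
The $h_n$ are bounded and at least one, and $(h_{n+1}-h_n)\bar h_n=\delta_n$. Therefore
$$|h_{n+1}-h_n|\le|\delta_n|,\qquad-(h_{n+1}-h_n)\bar e_n=x_n\delta_n.\tag{20}$$

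By (5), there is a positive sequence $\tilde o\in\ell^2$ with $o_n/\tilde o_n\to0$. Since $\Gamma_N\to\infty$, there is an infinite index set $\mathcal N$ with $|\mathcal N\cap[0,N]|=O(\Gamma_N)$. For $\varepsilon>0$, set
$$d_n=|\delta_n|+|x_{n+1}-x_n|+\tilde o_n+\mathbb I_{\mathcal N}(n),\qquad v_n=\varepsilon\sup_k2^{-|n-k|}d_k .$$
The $v_n$ are bounded, $v_n\ge\varepsilon d_n$, and $\frac12\le v_{n+1}/v_n\le2$. Furthermore,
$$\sum_{n\le N}v_n^2\le\varepsilon^2\Big(2\sum_{k\le N}d_k^2+\|d\|_\infty^2\Big).$$
By (10), we can fix $\varepsilon$ so small that
$$6\tau_2\sum_{n\le N}v_n^2\le\tfrac12\Gamma_N\quad\text{for all large }N.\tag{21}$$

From now on, constants may depend on $\varepsilon$, but not on $n$. Since $v_n\ge\varepsilon d_n$ and $a_n\to0$, there are a constant $\kappa_1$ and a sequence $\iota_n\to0$ such that
$$|\bar e_{n+1}-\bar e_n|\le\kappa_1v_n,\qquad o_n\|h\|_\infty+a_n|\delta_n|\le\gamma\iota_nv_n.\tag{22}$$

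Let $\sigma$ be smooth and nondecreasing, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. Put
$$\kappa_2=2(\kappa_1+1),\qquad\kappa_3=\frac{8\|\sigma'\|_\infty}{\varepsilon\tau_1},\qquad l_n=\frac{\tau_1v_n}8,\qquad k_n=\frac{\tau_1}{8a_n}.$$
Since $k_n\to\infty$, we can fix $n_0$ such that
$$\kappa_2\rho^{k_n}+\iota_n\le\min\{1,\,1/(4\kappa_3)\}\quad\text{for all }n\ge n_0.\tag{23}$$

**Step 2: The trajectory.** Start from $(u,e)=(0,\bar e_{n_0})$ at time $t_{n_0}$. Given the state at time $t_n$, set $U_n=u_{t_n}$ and
$$V_n(u)=v_n+(v_{n+1}-v_n)\,\sigma\Big(\frac{u-U_n}{l_n}\Big),\qquad H_n(u)=h_n+(h_{n+1}-h_n)\,\sigma\Big(\frac{u-U_n}{l_n}\Big).$$
Note that $v_n/2\le V_n\le2v_n$ and $|H_n'|\le\kappa_3$. For $t\in I_n$, define
$$u_{t+1}=u_t+\eta_t\big[V_n(u_t)-H_n'(u_t)(e_t-\bar e_n)\big],\qquad e_{t+1}=\lambda_n\big(e_t-\eta_tH_n(u_t)\big).\tag{24}$$

We show by induction that $|e_{t_n}-\bar e_n|\le\kappa_2v_n$. This is clear for $n=n_0$, so assume it for some $n$. We have $\bar e_n=\lambda_n(\bar e_n-a_n\bar h_n)$, and (22) gives $|\eta_tH_n(u_t)-a_n\bar h_n|\le\gamma\iota_nv_n$. Hence
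$$|e_t-\bar e_n|\le(\kappa_2\rho^{t-t_n}+\iota_n)v_n,\qquad t_n\le t\le t_{n+1}.\tag{25}$$
Since $t_{n+1}-t_n\ge\tau_1/a_n\ge k_n$, (23) and (25) give $|e_{t_{n+1}}-\bar e_n|\le v_n$. By (22), $|e_{t_{n+1}}-\bar e_{n+1}|\le(1+\kappa_1)v_n\le\kappa_2v_{n+1}$, which closes the induction.

Next, consider the bracket in (24). While $t-t_n\le k_n$, induction on $t$ gives $u_t\le U_n+(t-t_n)a_nv_n\le U_n+l_n$, so the bracket equals $v_n$. For later $t\in I_n$, (23) and (25) bound its second term by $v_n/4$. The bracket therefore always lies in $[v_n/4,3v_n]$. Consequently $u_t$ is increasing, and
$$2l_n\le U_{n+1}-U_n\le3\tau_2v_n.\tag{26}$$
Since $v_n\ge\varepsilon$ for $n\in\mathcal N$, we have $U_n\to\infty$. During stage $n$, the trajectory lies in the rectangle
$$\Omega_n=\{(u,e):U_n\le u\le U_{n+1},\ |e-\bar e_n|\le(\kappa_2+1)v_n\}.$$
The union $\Omega=\bigcup_{n\ge n_0}\Omega_n$ is closed, and $e$ is bounded on it.

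**Step 3: The loss near the trajectory.** For $U_n\le u\le U_{n+1}$, set $V(u)=V_n(u)$ and
$$F(u,e)=-\int_0^uV(s)\,ds+\Gamma_n+h_ne+\big(H_n(u)-h_n\big)(e-\bar e_n).$$
For $u\ge U_n+2l_n$, the last three terms add up to $\Gamma_{n+1}+h_{n+1}e$ by (20). In view of (26), the pieces join smoothly. We have
$$\partial_uF=-V_n+H_n'\cdot(e-\bar e_n),\qquad\partial_eF=H_n .$$
Thus (24) is a gradient step on $F$, followed by multiplication of $e$ by $\lambda_n$.

On $\Omega_n$, we have $V_n'=O(1)$, $H_n'=O(1)$, $H_n''=O(1/v_n)$, and $e-\bar e_n=O(v_n)$. The gradient and Hessian of $F$ are therefore bounded on $\Omega$. By (26) and (21),
$$F\ge\Gamma_n-6\tau_2\sum_{k\le n}v_k^2-O(1)\ge\tfrac12\Gamma_n-O(1)\quad\text{on }\Omega_n.\tag{27}$$

**Step 4: Extension to the plane.** Let $\bar e(u)$ be the piecewise linear interpolant of the points $(U_n,\bar e_n)$. By (22) and (26), it is Lipschitz and its graph lies in $\Omega$.

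Any two points $y\in\Omega_n$ and $y'\in\Omega_{n'}$, with $n\le n'$, are joined in $\Omega$ by a path of length $O(\|y-y'\|)$:

- If $n'=n$, use a segment.
- If $n'=n+1$, move horizontally to the line $u=U_{n+1}$, then vertically, then horizontally. The vertical part lies in $\Omega$ because the two sides on that line overlap.
- If $n'\ge n+2$, join $y$ to $(U_n,\bar e_n)$, follow the graph of $\bar e$ to $(U_{n'},\bar e_{n'})$, and go to $y'$. The length is $O(\sum_{k=n}^{n'}v_k)$. Since consecutive $v_k$ are comparable, this is $O(U_{n'}-U_{n+1})$ by (26).

Define $f(u)=F(u,\bar e(u))$ for $u\ge0$, and $f(u)=f(0)+|u|$ for $u<0$. This function is Lipschitz, and it is coercive by (27). Let $Q$ be its convolution with a smooth, compactly supported probability density. Then $Q-f$, $Q'$, and $Q''$ are bounded.

It follows that $f_0(u,e)=F(u,e)-Q(u)$ is bounded on $\Omega$, as are its gradient and Hessian. Integrating along the paths above proves (19) with $f_1=\nabla f_0$. Let $W$ be the resulting Whitney extension.

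Let $\psi$ be a smooth coercive function on $\mathbb R$ with bounded first and second derivatives, vanishing on an interval that contains all values of $e$ on $\Omega$ in its interior. After adding a constant,
$$\Lambda(u,e)=Q(u)+W(u,e)+\psi(e)$$
satisfies (B0)–(B3) on $\mathbb R^2$. On $\Omega$, we have $\nabla\Lambda=\nabla F$, and $\Lambda-F$ is constant.

**Step 5: Conclusion.** Let $\mathbf w_\perp$ be the component of $\mathbf w$ orthogonal to $\mathbf s_1$ and $\mathbf s_2$, and set
$$L(\mathbf w)=\Lambda(\mathbf s_1^T\mathbf w,\mathbf s_2^T\mathbf w)+\sqrt{1+\|\mathbf w_\perp\|^2}.$$
This function satisfies (B0)–(B3). The plane spanned by $\mathbf s_1,\mathbf s_2$ is invariant under (2), and $\mathbf w^t=u_t\mathbf s_1+e_t\mathbf s_2$ solves (2) for $t\ge t_{n_0}$.

Each earlier iteration maps this plane onto itself. Indeed, $\lambda_n\ne0$, and the equation $y=y'+\eta\nabla\Lambda(y)$ is solvable for every $y'$ by Brouwer's theorem, because $\nabla\Lambda$ is bounded and continuous. The trajectory therefore extends backward to some $\mathbf w^0$.

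By (27), $L(\mathbf w^t)\to\infty$. By (24) and $\eta_t\to0$, we have $e_t\to0$. For $n\in\mathcal N$ with $n\ge n_0$, we have $\partial_u\Lambda(U_n,e_{t_n})=-v_n\le-\varepsilon$. With $c$ the Lipschitz constant of $\nabla L$, this gives
$$\sqrt{g^{t_n}}=|\partial_u\Lambda(U_n,0)|\ge\varepsilon-c|e_{t_n}|.$$
Hence $\limsup_tg^t\ge\varepsilon^2$. ∎

*A note on separability:* The divergence does not require coupling between agents. Suppose that $\sqrt m\,\boldsymbol\nu$ has entries $\zeta_k=\pm1$, as is always the case for two agents. Take $p=2$ and the separable loss $\sum_k\Lambda(w_{k,1},\zeta_kw_{k,2})$. Then $\mathbf w_k^t=(u_t,\zeta_ke_t)$ solves (2), and (6) again holds.

## Appendix D: Proof of Theorems 3 and 4 and Corollary 5

**Theorem 3, point (a).** Suppose that $\sum\eta_t<\infty$. Take $L(\mathbf w)=\sqrt{1+\|\mathbf w\|^2}$ and $\mathbf w^0=(1+\sum\eta_t)\mathbf s_1$. The iterates stay in $\mathcal S$ with norm at least one, so $g^t\ge1/2$.

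Next, take $L(\mathbf w)=\sqrt{1+\|\mathbf w-\mathbf s_2\|^2}$ and $\mathbf w^0=\mathbf 0$. Then $\mathbf w^t=e_t\mathbf s_2$, with
$$e_{t+1}=\lambda\Big(e_t+\eta_t\frac{1-e_t}{\sqrt{1+(1-e_t)^2}}\Big).$$
Thus $e_t\to0$ forces $\eta_t\to0$.

**Theorem 3, points (b) and (c).** Suppose that $a-\hat b\in\ell^2$ for some $\hat b\in\mathrm{BV}$. Replacing $\hat b$ by its positive part, we may assume $\hat b\ge0$. Set $b_t=\hat b_n$ for $t\in I_n$. Since
$$\sum_{t\in I_n}\eta_{t+1+j}\le\tau_2+(j+1)\sup_t\eta_t,$$
the sums $\sum_{t\in I_n}\omega_t$ are bounded uniformly in $n$. Also, $|\eta_t-b_t|\le o_n+|a_n-\hat b_n|$ on $I_n$. Hence (C3) holds.

By Theorem 1, (C3) implies safety. Finally, if $a\notin\mathrm{BV}+\ell^2$, Proposition 8 with $\lambda_n=\lambda$ gives (6), so the schedule is not safe. ∎

**Theorem 4.** For point (a), take $b_t=0$ in Appendix B. Then $\mathbf z^t=\mathbf u^t$, $\Phi_t=L(\mathbf u^t)$, and $\mathbf K$ plays no role. Identity (14) holds with $(\mathbf C_t-\mathbf J)\otimes\mathbf I_p$ in place of $\mathbf A$, and the estimates are unchanged.

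For point (b), the bound $\sum_{t\in I_n}\eta_t^3\le\tau_2a_n^2$ shows that $a\notin\ell^2$. The two possible values of $x_n$ differ by $\theta a_n$, where
$$\theta=\Big|\frac\lambda{1-\lambda}-\frac{\lambda^2}{1-\lambda^2}\Big|>0 .$$
We can therefore choose the matrices stage by stage so that $|x_n-x_{n-1}|\ge\theta a_n/2$. Every sequence in $\mathrm{BV}+\ell^2$ has square-summable increments, so $x\notin\mathrm{BV}+\ell^2$. Proposition 8 applies. ∎

**Corollary 5.** Point (a) follows from Theorems 1(a) and 3(a).

In point (b), sufficiency follows from Theorem 1(a). Conversely, suppose that $\sum\bar\eta_t^3=\infty$. Divide $\bar\eta$ into stages. Its levels $\bar a_n$ are nonincreasing and not square-summable, so $\sum_{n\text{ even}}\bar a_n^2=\infty$. Use $\bar\eta_t$ on even stages and $\bar\eta_t/2$ on odd ones. This schedule is staged, and $a_n-a_{n+1}\ge\bar a_n/2$ for even $n$. Thus $a\notin\mathrm{BV}+\ell^2$, and Theorem 3(b) applies.

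In point (c), divide each half-cycle into stages whose sums lie in $[1/2,\,1+\alpha_1]$. The number of stages in each half of cycle $k$ is comparable to $N_k\alpha_k$.

Suppose that the series converges. Set $\hat b=a$ on cycles with $\alpha_k\le N_k\alpha_k^3$, and $\hat b=\alpha_k$ on the others. The variation of $\hat b$ is at most $\alpha_1$ plus the sum of $\alpha_k$ over cycles of the first kind. Each cycle of the second kind contributes $O(N_k\alpha_k^3)$ to $\|a-\hat b\|_2^2$. Hence $a\in\mathrm{BV}+\ell^2$.

Conversely, suppose that $a-\hat b\in\ell^2$ with $\hat b\in\mathrm{BV}$, and consider cycle $k$. If $|a_n-\hat b_n|\ge\alpha_k/8$ throughout one of its halves, the cycle contributes at least a constant times $N_k\alpha_k^3$ to $\|a-\hat b\|_2^2$. Otherwise, $\hat b$ varies by at least $\alpha_k/4$ within the cycle. Summing over $k$ shows that the series converges. Theorem 3(b) completes the proof. ∎
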